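# How Much Privacy Is Free? The Exact Privacy of Count Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching a gradient saves communication, and Li, Liu, Sekar and Smith proposed that it also provides differential privacy without added noise. We determine the limiting privacy of Count Sketch exactly. The hash functions are public, the coordinates are i.i.d. from a mixture of atoms and densities, and several correlated vectors may be released.

As the number of arrays grows at a fixed compression ratio $\beta$, there is a sharp threshold. If the counters outnumber the continuously distributed coordinates, the sketch has no privacy. If they are fewer, then for all but countably many $\beta$ its entire privacy profile converges to that of a Gaussian mechanism. The variance of this free noise equals $\beta$ times the mean squared error of the best decoder, and an explicit variational formula determines it. It follows that Gaussian inputs are the most private, that sparse inputs lose their privacy abruptly, and that later rounds can erode the privacy of earlier ones. We also locate an all-or-nothing threshold for quantized inputs.

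## 1 Introduction

A worker in distributed learning wants its messages to be short and to reveal little. Count Sketch [2] appears to do both. It adds many coordinates into each counter, so every coordinate is covered by the others.

Li, Liu, Sekar and Smith [1] built the DiffSketch framework on this idea. A worker computes a privacy parameter from the variance and range of its gradient, and adds noise only if that parameter is too large. They note that their privacy proof has unresolved issues. Even a repaired proof would leave three questions open:

- It averages over the hash functions, although every party that decodes a sketch knows them.
- It assumes Gaussian inputs, although Count Sketch is most useful on sparse or skewed ones.
- It concerns one round. Privacy that comes from the data need not compose, because the same data appear again.

In this work we answer all three questions in the limit of many arrays. The main difficulty is that the counters are exact. An observer can use their full precision to cancel the coordinates that were supposed to act as noise. We identify when this succeeds completely, and how much noise remains otherwise. With no added noise, the answer is

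$$\text{variance of the free noise}\;=\;\text{compression ratio}\times\text{error of the best decoder}.$$

**Contributions.** We prove a formula for the limiting privacy profile of Count Sketch over any fixed number of correlated rounds, with or without added noise, and find the threshold at which privacy disappears (Theorem 1, §3). We derive consequences for the validation step of DiffSketch and for repeated releases (§4.1, §4.2). We also determine the threshold for quantized inputs, which lies on a different scale (Theorem 2, §4.3).

## 2 Related Work and Background

**Privacy of sketches.** Some sketches are private when their randomness is secret [5, 6]. With public hashes, the usual approach is to add noise to the counters [7]. Optimal combinations of compression and local privacy also randomize explicitly [8]. Song et al. [9] show that sketched gradients can leak training data. Cairney-Leeming et al. [10] find a reconstruction threshold in terms of the privacy budget of a mechanism. None of these results quantifies the protection given by hash collisions alone when the hashes are public.

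**Privacy from random data.** As in [1], we protect one coordinate and treat the others as random. This is noiseless privacy [3], an instance of Pufferfish privacy [4]. We express the limit in terms of Gaussian differential privacy [11].

**Random linear estimation.** Tanaka [12] and Guo and Verdú [13] predicted that a large random linear system acts on each coordinate as a scalar Gaussian channel. For one round, our potential function is theirs after a change of variables. The associated formula for mutual information is proved for dense matrices with measurement noise [14, 15]. Noisy sparse systems were analyzed through belief propagation [16, 17] and by comparison with dense ones [18]. For exact measurements by continuously distributed matrices, Wu and Verdú [19] show that the weight of the continuous part of the input law is the threshold for recovery.

Thus the one-round noisy formula and the location of our threshold both have precedents. Failure of recovery does not imply privacy, however, and the noisy formula can give the wrong answer when the noise is sent to zero (§3.2). Our main new step establishes the Gaussian limit for *exact* counters, for a matrix so sparse that some counters may have no continuous input at all. We know of no earlier result of this kind.

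**Techniques.** For noisy counters we use a cavity computation [22] and the Hamilton–Jacobi method of Mourrat [20], which Chen and Xia [21] applied to generalized linear models. We give this part in full, since we need it for Count Sketch and for correlated rounds. Theorem 2 combines the coin-weighing argument of Erdős and Rényi [25] with an area argument of the kind used for all-or-nothing phenomena [26].

## 3 Privacy of Count Sketch

We first describe the sketch and the privacy notion, and then state the main theorem.

### 3.1 Preliminaries

A Count Sketch has $t$ arrays of $k$ bins, so it has $m=tk$ counters. Each coordinate is added, with a random sign, to one uniformly random bin of each array. We take the hash values to be fully independent and scale the table by $t^{-1/2}$. Each coordinate then has a *column* in $\mathbb R^m$: a unit vector with one entry $\pm t^{-1/2}$ in each array.

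A worker releases $T$ vectors of length $n$, with fresh hashes in each round. Let $x_j\in\mathbb R^T$ list the values of coordinate $j$, and let $c_{jr}$ be its column in round $r$. The observer sees all hashes and the tables $Y^\Delta=(Y_1,\dots,Y_T)$, where

$$Y_r=\sum_{j=1}^n x_{jr}c_{jr}+\sqrt\Delta\,Z_r .$$

The $Z_r$ are independent standard Gaussian vectors. The case $\Delta=0$ is plain Count Sketch.

**Definition 1 (Privacy profile).** Let $\mathbb P_u$ be the law of the hashes and tables when $x_1$ is set to $u$ and the other coordinates remain random. Define

$$\delta_n(\varepsilon;u,u')=\sup_E\big[\mathbb P_u(E)-e^\varepsilon\,\mathbb P_{u'}(E)\big].$$

An $(\varepsilon,\delta)$ guarantee is the statement that $\delta_n\le\delta$ for all protected pairs. For a Gaussian mechanism whose two means are $\mu$ standard deviations apart, the profile is [11]

$$\delta_{\rm G}(\varepsilon;\mu)=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu),$$

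where $\Phi$ is the standard normal distribution function and $\delta_{\rm G}(\varepsilon;0)=0$.

### 3.2 Privacy Analysis

**Assumption 1 (Input distribution).** The $x_j$ are independent copies of a vector $X\in\mathbb R^T$ and are independent of the hashes. The vector $X$ has a finite fourth moment, and $\sigma_r^2=\operatorname{Var}X_r>0$ for every $r$. Its law $P$ is a countable mixture of components. Each component fixes some entries to constants and gives the remaining entries a joint density that is continuous almost everywhere.

Let $\gamma_r$ be the total weight of the components in which entry $r$ is not fixed. This is the fraction of continuously distributed coordinates in round $r$. The assumption covers Gaussian, Laplace, clipped, sparsified and quantized inputs, and it allows dependence between rounds.

For $s\in[0,\infty)^T$, consider the channel $\sqrt s\,X+N$, where $N$ is standard Gaussian and the product is entrywise. Let $\mathcal I(s)=I(X;\sqrt s\,X+N)$, in nats. Let $M_r(s)$ be the minimum mean squared error for estimating $X_r$ from all $T$ outputs. We use the following known identities.

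**Lemma 1 (Gaussian channels [23, 24]).** Let $V_1,\dots,V_T$ be random vectors with finite fourth moments, observed as $O=(\sqrt{\lambda_r}V_r+N_r)_r$ with independent standard Gaussian noise. Then $I(V;O)$ is twice differentiable in $\lambda\in(0,\infty)^T$, and

$$\partial_r I=\tfrac12\mathbb E\operatorname{tr}\operatorname{Cov}(V_r\mid O),\qquad \partial_r\partial_{r'}I=-\tfrac12\mathbb E\|\operatorname{Cov}(V_r,V_{r'}\mid O)\|_F^2 .$$

**Theorem 1 (Exact privacy of Count Sketch).** Fix $P$ satisfying Assumption 1 and $\Delta\ge0$. Let $t\to\infty$ at any rate, with $k\ge1$ arbitrary and $n/m\to\beta\in(0,\infty)$. Define

$$\Psi(s)=\beta\,\mathcal I(s)+\frac12\sum_{r=1}^T(\Delta s_r-\ln s_r),\qquad s\in(0,\infty)^T.$$

**(i)** Suppose that $\Delta>0$, or that $\beta\gamma_r>1$ for every $r$. Then $\Psi$ attains its minimum, and the minimizer $s$ is unique for all but countably many $\beta$. Whenever it is unique, put $v_r=1/s_r$. For all $\varepsilon\ge0$ and all $u,u'$ in the support of $P$,

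$$\delta_n(\varepsilon;u,u')\longrightarrow\delta_{\rm G}(\varepsilon;\mu),\qquad \mu^2=\sum_r\frac{(u_r-u_r')^2}{v_r},$$

uniformly over bounded sets of pairs. The minimum mean squared error for estimating $x_{1r}$ from the hashes and tables tends to $M_r(s)$, and

$$v_r=\Delta+\beta M_r(s).\tag{1}$$

**(ii)** Suppose that $\Delta=0$ and $\beta\gamma_r<1$ for some $r$. Then the minimum mean squared error for $x_{1r}$ tends to $0$. Moreover, $\delta_n(\varepsilon;u,u')\to1$ for every $\varepsilon$ and all $u,u'$ in the support with $u_r\ne u_r'$.

The proof is in Appendix A and has three steps.

1. With noisy counters, one additional coordinate is seen through a Gaussian channel whose strength is a derivative of the entropy of the tables.
2. This gives a differential equation for the entropy, whose solution is $\min\Psi$.
3. When $\beta\gamma_r>1$, small changes to the continuous coordinates can imitate noise on almost every counter. The exceptional counters involve only $o(n)$ coordinates. Exact counters therefore reveal hardly more than slightly noisy ones.

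Equation (1) splits the protection into added noise and free noise. The equation can have several solutions, and minimizing $\Psi$ selects the correct one.

The third step needs an assumption on $P$. Take $T=1$ and $X=\sum_{l\ge1}b_l4^{-l}$ with independent fair bits $b_l$. This law has no atoms and $\mathcal I(s)\sim\frac14\ln s$, so the formula would predict privacy for $\beta>2$. Up to a known sign, an unscaled counter containing $x_1=u$ equals $u+W$, where $W$ is a signed sum of copies of $X$. The sequence $e^{2\pi i4^lW}$ is stationary and ergodic, with a known nonzero mean. For $u\in\{0,1/3\}$ we have $4^lu\equiv u\pmod 1$. Averaging $e^{2\pi i4^l(u+W)}$ over $l$ therefore identifies $u$ exactly, at every compression ratio.

## 4 Consequences for DiffSketch

Throughout this section $\Delta=0$. Statements about $v_r$ refer to case (i) of Theorem 1. The proofs are in Appendices B and C.

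### 4.1 Validation

**Corollary 1 (Size of the free noise).** We have $v_r\le(\beta-1)\sigma_r^2$. For $T=1$, equality holds exactly for Gaussian inputs. If $X$ has a smooth density $f$ with $J_r=\mathbb E(\partial_r\ln f(X))^2<\infty$, then $v_r\ge(\beta-1)/J_r$.

At $50\times$ compression, a Gaussian vector thus receives free noise of standard deviation $7\sigma$. This is the best case. No positive lower bound follows from variance and range alone, since a law on $\{0,\pm\alpha\}$ falls under case (ii) for every $\beta$. Fisher information does give a lower bound.

**Corollary 2 (Sparse inputs).** Let $T=1$ and $P=(1-\gamma)\delta_0+\gamma\mathcal N(0,1)$. Let $a=\beta\gamma$ be the ratio of nonzero coordinates to counters. For $a<1$ there is no privacy. For $1<a\le2$, we have $v=a+o(1)$ as $\gamma\to0$, uniformly in $a$.

Here $a=\beta\sigma^2$. A very sparse vector is therefore protected almost as well as a Gaussian one right up to the threshold, and then loses all protection.

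### 4.2 Repeated Releases in Distributed SGD

A simple model for successive stochastic gradients is a persistent signal plus fresh sampling noise.

**Corollary 3 (Many rounds).** Let $X_r=G_0+G_r$, where $G_0,\dots,G_T$ are independent Gaussians and $\operatorname{Var}G_r=\omega^2>0$ for $r\ge1$. For every $\beta>1$, all rounds have the same free variance $v$, and

$$\frac1\beta-\frac1T\le\frac{\omega^2}{\omega^2+v}\le\frac1\beta .$$

A single release has $v=(\beta-1)(\omega^2+\operatorname{Var}G_0)$. As $T$ grows, $v$ tends to $(\beta-1)\omega^2$ in every round, including the first. Composing one-round guarantees therefore overstates privacy by a factor that can be arbitrarily large.

### 4.3 Quantized Updates

Quantized inputs have $\gamma_r=0$, so they are exposed at every fixed compression ratio. A ratio logarithmic in $t$ restores privacy.

**Theorem 2 (Threshold for quantized inputs).** Let $T=1$, and let $X$ take finitely many integer values, with entropy $H>0$. Suppose that $t\to\infty$ and $n/m\sim a\ln t/(2H)$ for a constant $a>0$. Let $u\ne u'$ be possible values of $X$.

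- If $a<1$, an observer recovers all but $o(n)$ coordinates with probability tending to one, and $\delta_n(\varepsilon;u,u')\to1$ for every $\varepsilon$.
- If $a>1$, then $\delta_n(0;u,u')\to0$.

## 5 Conclusion

Count Sketch does provide privacy without added noise, even against an observer who knows the hashes, as long as its counters are fewer than the continuously distributed coordinates. In that regime it acts on each coordinate as a Gaussian mechanism, for both privacy and optimal decoding.

The results are asymptotic and give no rate for a fixed small $t$. They do not cover the critical compression ratios. As in [1], they protect a coordinate rather than a training example, and they assume independent coordinates that do not depend on the hashes. Removing these restrictions, and determining what an efficient observer can learn, are natural next questions.

## A Proof for Theorem 1

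**Notations.**

- Entropies, mutual informations, densities and posteriors are conditional on the hashes.
- In A.1–A.3, $\Delta$ is a vector with one noise level per round, and $\nabla$ is the gradient in $\Delta$.
- $\mathcal H(b,\Delta)=\inf_s\{b\,\mathcal I(s)+\frac12\sum_r(\Delta_rs_r-\ln s_r)\}$.
- For tables built from $j$ coordinates, $h_j(\Delta)=\frac1m h(Y^\Delta)-\frac T2\ln2\pi$, where $h$ is differential entropy. Thus $h_0=\mathcal H(0,\cdot)$.
- The increment $m(h_{j+1}-h_j)$ equals $I(x_1;Y^\Delta)$ for tables with $j+1$ coordinates. It lies in $[0,\sum_r\sigma_r^2/(2\Delta_r)]$.
- A *label* is a Borel function $\phi$ on $\mathbb R^T$ with finitely many values.
- The tables *decouple at $s$* if, for every label, the posterior distribution of $\phi(x_1)$ converges in law to the posterior distribution of $\phi(X)$ given $\sqrt s\,X+N$.

All statements for $\Delta>0$ use only the independence and moment conditions of Assumption 1.

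### A.1 The potential

By Lemma 1, $\mathcal I$ is Lipschitz and strictly increasing in each argument. It is concave by the Schur product theorem, and submodular because its mixed derivatives are nonpositive. Since $\partial_r\mathcal I=M_r/2$, every minimizer of $\Psi$ satisfies (1).

For $\Delta>0$, minimizers exist and satisfy $s_r\le1/\Delta_r$. The function $\mathcal H$ is concave, and each minimizer gives a supergradient $(\mathcal I(s),s/2)$. Hence $\mathcal H$ is Lipschitz on $\{b\ge0,\Delta\ge\Delta^0\}$ for each $\Delta^0>0$, and

$$\partial_b\mathcal H=\mathcal I(2\nabla\mathcal H)\quad\text{almost everywhere}.\tag{2}$$

It is differentiable wherever the minimizer is unique.

For $\Delta=0$ we decompose $P$. Let $\psi(y)=\tau^{-1}\cos^2(\pi y/2\tau)$ on $(-\tau,\tau)$. This density has finite Fisher information $J$. For a component density $f$ in dimension $d$, let

$$f_\tau(y)=\inf_{\|y'-y\|_\infty<\tau}f(y').$$

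Then $f_\tau*\psi^{\otimes d}\le f$. By almost-everywhere continuity, $\int f_\tau\uparrow1$ as $\tau\downarrow0$. Consequently we may write

$$X_r=D_r+\chi_rU_r,\qquad\chi_r\in\{0,1\},\tag{3}$$

where the $U_r$ are i.i.d. with density $\psi$ and independent of $(D,\chi)$. The probabilities $\gamma_r'=\Pr[\chi_r=1]$ can be made arbitrarily close to $\gamma_r$. When all $\beta\gamma_r>1$, fix $\tau$ so that all $\beta\gamma_r'>1$.

Conditioning on $(D,\chi)$ and using the entropy power inequality gives $\mathcal I(s)\ge\frac12\sum_r\gamma_r'\ln(1+cs_r)$ for some $c>0$. Thus, in case (i), minimizers exist and stay in a compact subset of $(0,\infty)^T$ as $(\beta,\Delta)$ varies slightly. If the minimizer is unique, the minimizers for nearby parameters converge to it.

Finally, suppose there are two distinct minimizers. By submodularity, their entrywise minimum and maximum are also minimizers. These have different values of $\mathcal I(s)$ and of $\sum_rs_r$. So $\mathcal H$ has a kink in $\beta$, and also in a common positive noise level. A concave function of one variable has countably many kinks. Uniqueness therefore holds for all but countably many $\beta$ at fixed $\Delta$, and for all but countably many common noise levels at fixed $\beta$.

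### A.2 Adding one coordinate

**Lemma 2.** Let $t\to\infty$ and $j=O(m)$, and let $\Delta$ converge to a point of $(0,\infty)^T$. Then $\nabla^2h_j=O(\sqrt m)$, uniformly on compact sets. Every subsequence has a further subsequence and a bounded random vector $\mathsf s\ge0$ such that:

**(a)** $2\nabla h_j(\Delta)\to\mathbb E\,\mathsf s$.

**(b)** $m(h_{j+1}-h_j)(\Delta)\to\mathbb E\,\mathcal I(\mathsf s)$. If $\mathsf s$ is constant, the tables with $j+1$ coordinates decouple at $\mathsf s$.

**(c)** There is a constant $C$ such that, for every $r$ and every small real $\theta$, almost surely

$$\limsup\,[h_j(\Delta+\theta e_r)-h_j(\Delta)]\le\theta\,\mathsf s_r/2+C\theta^2 .$$

*Proof.* Work with $j$ coordinates. Let $\langle\cdot\rangle$ average over independent samples $z,z'$ from the posterior of $Z$. Unconditionally, each sample is standard Gaussian. Put

$$\bar z=\langle z\rangle,\quad \xi=z-\bar z,\quad \xi'=z'-\bar z,\quad \Sigma=\langle\xi\xi^\top\rangle,\quad q_r=\|\bar z_r\|^2/m,\quad \hat s_r=q_r/\Delta_r .$$

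We have $q_r\le1+o_P(1)$ and $\mathbb Eq_r^2\le3$. Pass to a subsequence on which $\hat s$ converges in law to some $\mathsf s$. De Bruijn's identity gives $2\nabla h_j=\mathbb E\hat s$, which proves (a).

*Step 1: the posterior covariance is small.* Rescale the tables to the form $V+Z$. Let $\rho(w)$ be the minimum mean squared error for $V$ given $V+\sqrt wZ$. Lemma 1 gives $\rho'(1)=\mathbb E\|\Sigma\|_F^2$. The estimator that is optimal at $w=1$ has risk

$$\mathbb E\big[\|Z-\bar z\|^2\,w^{-mT/2}e^{(1-1/w)\|Z\|^2/2}\big]$$

at $w$. This dominates $\rho(w)$ and equals it at $w=1$, so the derivatives there agree. By Cauchy–Schwarz,

$$\mathbb E\|\Sigma\|_F^2=\tfrac12\mathbb E\big[\|Z-\bar z\|^2(\|Z\|^2-mT)\big]=O(m^{3/2}).$$

With Lemma 1, this gives the bound on $\nabla^2h_j$. Also $\langle(\xi_r\cdot\xi_r')^2\rangle\le\|\Sigma\|_F^2$ and $\langle(\xi_r\cdot\bar z_r)^2\rangle\le\|\Sigma\|_F\|\bar z_r\|^2$. Since $\|z_r\|^2/m\to1$, we obtain, in probability,

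$$\frac{\xi_r\cdot\xi_r'}m\to0,\qquad\frac{\xi_r\cdot\bar z_r}m\to0,\qquad\frac{\|\xi_r\|^2}m-(1-q_r)\to0.\tag{4}$$

*Step 2: the likelihood ratio.* Add a coordinate with value $u$ and fresh columns $c_r$. Its likelihood ratio against the value $0$ is

$$L_u=\Big\langle\exp\sum_r\Big(\frac{u_r\,c_r\cdot z_r}{\sqrt{\Delta_r}}-\frac{u_r^2}{2\Delta_r}\Big)\Big\rangle .$$

We study $L_u$ under the value $0$, where the $c_r$ are independent of the tables. For a fresh column $c$ and a fixed $w\in\mathbb R^m$,

$$\Big|\mathbb E_ce^{ic\cdot w}-e^{-\|w\|^2/2m}\Big|\le\frac{\|w\|_4^4}{tm}.\tag{5}$$

Indeed, each array contributes a factor $\frac1k\sum_b\cos(w_b/\sqrt t)$, with the sum over its bins. By Taylor's theorem, this differs from $\exp(-\sum_bw_b^2/2m)$ by at most $\sum_bw_b^4/(kt^2)$. If $w$ is a fixed linear combination of $z_r,z_r',\bar z_r$, the right side of (5) has expectation $O(1/t)$.

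Let $\zeta_r=c_r\cdot\xi_r$ and $\omega\in\mathbb R^T$. Expanding the square and applying (4) and (5) gives

$$\mathbb E\Big|\langle e^{i\omega\cdot\zeta}\rangle-e^{-\frac12\sum_r\omega_r^2(1-q_r)_+}\Big|^2\to0 .$$

Each $c_r\cdot z_r$ is exactly standard Gaussian. By Jensen's inequality and Cauchy–Schwarz, all exponential moments of $c_r\cdot\bar z_r$ and $\zeta_r$ are bounded. The convergence extends to smooth compactly supported test functions by Fourier inversion, and then to real exponentials by truncation. Therefore

$$L_u-\exp\Big(u\cdot G-\tfrac12\sum_r\hat s_ru_r^2\Big)\to0\ \text{ in }L^1,\qquad G_r=\frac{c_r\cdot\bar z_r}{\sqrt{\Delta_r}} .$$

By (5), $(\hat s,G)$ converges in law to $(\mathsf s,\sqrt{\mathsf s}N)$, with $N$ independent of $\mathsf s$. The limiting likelihood ratios are those for observing $(\mathsf s,\sqrt{\mathsf s}\,u+N)$.

For the cells $A$ of a label, the integrals $\int_AL_u\,P(du)$ converge jointly in law. To see this, restrict to $\|u\|\le K$ and note that the remainder has mean at most $\Pr[\|X\|>K]$. The integrals are nonnegative and their means are preserved in the limit, so they are uniformly integrable. Hence the posterior of every label converges in law.

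Taking the supremum over labels gives $\liminf m(h_{j+1}-h_j)\ge\mathbb E\,\mathcal I(\mathsf s)$. For the reverse inequality, put $\bar L=\int L_u\,P(du)$ and write

$$m(h_{j+1}-h_j)=\int\mathbb E[L_u\ln L_u]\,P(du)-\mathbb E[\bar L\ln\bar L].$$

The first term converges, since $\mathbb EL_u^2\le e^{\sum_r u_r^2/\Delta_r}$ and $0\le\mathbb E[L_u\ln L_u]\le\sum_r u_r^2/(2\Delta_r)$. Fatou's lemma applies to the second. This proves (b).

*Step 3: concentration.* Let $p$ be the density of the tables and $\Lambda(\Delta)=-\ln p(Y^\Delta)$. We claim that $\operatorname{Var}\Lambda=O(m)$.

The quantity $-\ln p(Y^\Delta\mid x_i)$ depends on neither $x_i$ nor its columns. It differs from $\Lambda$ by $\iota=\ln[p(Y^\Delta\mid x_i)/p(Y^\Delta)]$. We have $\mathbb Ee^{-\iota}=1$. Jensen's inequality and data processing give

$$\iota\le\int\ln\frac{p(Y^\Delta\mid x_i)}{p(Y^\Delta\mid u)}\,P(du),\qquad \mathbb E\Big[\frac{p(Y^\Delta\mid x_i)}{p(Y^\Delta\mid u)}\,\Big|\,x_i\Big]\le e^{\sum_r(x_{ir}-u_r)^2/\Delta_r}.$$

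If $\mathbb Ee^W\le e^a$ with $a\ge0$, then $\mathbb EW_+^2\le2a^2+4$. The fourth moment assumption therefore gives $\mathbb E\iota^2=O(1)$. The gradient of $\Lambda$ in $Z$ is $\bar z$. The Efron–Stein and Gaussian Poincaré inequalities now prove the claim.

Replace $\Delta_r$ by $\Delta_r/(1+\eta)^2$, keeping the inputs, hashes and $Z$ fixed. The residual $z_r$ of a candidate input becomes $z_r+\eta(z_r-Z_r)$. By Jensen's inequality, $\Lambda$ increases by at most

$$-m\ln(1+\eta)+\eta\langle z_r\cdot(z_r-Z_r)\rangle+\tfrac12\eta^2\langle\|z_r-Z_r\|^2\rangle .$$

Given the tables, $Z$ is itself a posterior sample. By (4), this expression is at most $m(-\eta q_r+C\eta^2+o_P(1))$. The change in $\Delta_r$ is $\theta=-2\eta\Delta_r+O(\eta^2)$. Since $\Lambda/m$ concentrates at both noise levels, (c) follows. ∎

### A.3 Noisy counters

**Lemma 3.** For $\Delta>0$, $h_n(\Delta)\to\mathcal H(\beta,\Delta)$. If the minimizer $s$ is unique, the tables decouple at $s$.

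*Proof. Upper bound.* Fix any $s>0$, and let $E=(M_r(s))_r$ be twice the gradient of $\mathcal I$ at $s$. Lemma 2(a,b) and the concavity of $\mathcal I$ give

$$m(h_{j+1}-h_j)\le\mathcal I(s)+E\cdot(\nabla h_j-s/2)+o(1).$$

This holds along every sequence, hence uniformly over $j\le n$ and compact sets of noise levels. Put $\Delta^{(j)}=\Delta+(n-j)E/m$. Apply the inequality at $\Delta^{(j+1)}$ and use $\nabla^2h_j=O(\sqrt m)$ to get

$$h_{j+1}(\Delta^{(j+1)})-h_j(\Delta^{(j)})\le\frac{\mathcal I(s)-E\cdot s/2+o(1)}m .$$

Sum over $j$ and use $h_0(\Delta')\le\frac12\sum_r(\Delta_r's_r-\ln s_r)$. This gives $\limsup h_n(\Delta)\le\beta\,\mathcal I(s)+\frac12\sum_r(\Delta_rs_r-\ln s_r)$. Now minimize over $s$.

*Lower bound.* Fix $\Delta^0>0$ and $\eta>0$. Mollify $\mathcal H$, using only positive shifts of its arguments. We obtain a smooth function $g$ within $\eta$ of $\mathcal H$ on $\{b\ge0,\Delta\ge\Delta^0\}$. By (2) and Jensen's inequality, $\partial_bg\le\mathcal I(2\nabla g)$.

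Let $K=\sum_r\sigma_r^2$. Over $0\le j\le n$ and $\Delta\ge\Delta^0$, minimize

$$h_j(\Delta)-g(j/m,\Delta)+(K+1)\eta\,\frac jm+\eta\sum_r\Delta_r .\tag{6}$$

The difference $h_j-g$ is uniformly bounded, so the minimizers lie in a fixed compact set. Suppose that a minimizer has $j\ge1$ infinitely often. Pass to a subsequence on which $(j/m,\Delta)$ converges, and apply Lemma 2 with $j-1$ coordinates.

Minimality in $\Delta$, the bound $h_j-h_{j-1}=O(1/m)$, and Lemma 2(c) with $\theta\downarrow0$ give $\mathsf s_r\ge2\partial_rg-2\eta$ almost surely. Hence

$$\mathbb E\,\mathcal I(\mathsf s)\ge\mathcal I(2\nabla g)-K\eta\ge\partial_bg-K\eta .$$

Comparing $j$ with $j-1$ in (6) and using Lemma 2(b) gives $\mathbb E\,\mathcal I(\mathsf s)\le\partial_bg-(K+1)\eta$. This is a contradiction.

So eventually the minimum occurs at $j=0$, where (6) is at least $-\eta$. Evaluate (6) at $(n,\Delta^0)$ and let $\eta\to0$. We obtain $\liminf h_n(\Delta^0)\ge\mathcal H(\beta,\Delta^0)$.

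*Decoupling.* If $s$ is unique, then $\nabla\mathcal H=s/2$. Apply Lemma 2(c) with $j=n-1$ and both signs of $\theta$. Every subsequential limit satisfies $\mathsf s=s$ almost surely, and Lemma 2(b) concludes. ∎

### A.4 Removing the noise

For a matrix $B$, let $\|y\|_B=\min\{\|w\|:Bw=y\}$, with value $\infty$ outside the range of $B$. In this subsection $e_b$ is the unit vector of counter $b$.

**Lemma 4.** Let $B$ have $p$ independent Count Sketch columns, with $t\to\infty$ and $p/m\to a>1$. For a fresh column $c$, $\|c\|_B^2\to1/(a-1)$ in probability. Moreover, there is a set $R=R(B)$ of counters such that $|R|/k\to0$ in probability and

$$\sum_{b\notin R}\|e_b\|_B^2\le C_a\,m .$$

*Proof.* Let $Q=(BB^\top+\lambda\,\mathrm{Id})^{-1}$ and $q_\lambda=c^\top Qc$. As $\lambda\downarrow0$, $q_\lambda$ increases to $q=\|c\|_B^2$.

Given $B$, the mean of $q_\lambda$ is $\operatorname{tr}Q/m$. Its diagonal and off-diagonal parts have variances at most $1/(t\lambda^2)$ and $2/(m\lambda^2)$. Removing one column changes $\operatorname{tr}Q$ by at most $1/\lambda$, so $\operatorname{tr}Q/m$ also concentrates.

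Let $Q'$ be the same inverse for all $p+1$ columns. The Sherman–Morrison formula and exchangeability give

$$(p+1)\,\mathbb E\frac{q_\lambda}{1+q_\lambda}=m-\lambda\,\mathbb E\operatorname{tr}Q' .\tag{7}$$

Hence $q_\lambda$ converges in probability to the positive root $y$ of $ay/(1+y)=1-\lambda y$. This root tends to $1/(a-1)$ as $\lambda\downarrow0$, so $q/(1+q)\ge1/a-o_P(1)$. On the other hand, sending $\lambda\downarrow0$ in (7) at fixed size gives $\mathbb E[q/(1+q)]\le m/(p+1)\to1/a$. Together these prove the first claim.

Condition on $B$ and on the counters $b_1,\dots,b_t$ hit by $c$. Put $V=\frac1t\sum_l\|e_{b_l}\|_B^2$.

- If $V<\infty$, then over the random signs $q$ has mean $V$ and second moment at most $3V^2$. By Paley–Zygmund, $q\ge V/2$ with probability at least $1/12$.
- If $V=\infty$, flipping one sign shows that $q=\infty$ with probability at least $1/2$.

Thus, for $K=4/(a-1)$, we have $\Pr[V>K\mid B]\to0$ in probability.

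Let $R=\{b:\|e_b\|_B^2>Kt\}$. The column $c$ hits $R$ with probability at least $1-e^{-|R|/k}$, and a hit forces $V>K$. So $|R|/k\to0$ in probability.

Deleting from $V$ the terms in $R$ leaves a sum of independent variables in $[0,K]$. Its mean is $\nu=\frac1m\sum_{b\notin R}\|e_b\|_B^2$ and its variance is at most $K\nu$. If $\nu>8K$, Chebyshev's inequality gives $\Pr[V>K\mid B]\ge1/2$. So $\nu\le8K$ with probability tending to one. On the remaining event, redefine $R$ to be the set of all counters. ∎

From now on $\Delta$ is a scalar.

**Lemma 5.** Suppose that all $\beta\gamma_r>1$. There are constants $C,\kappa_0>0$ with the following properties.

**(a)** For exact tables, $\mathrm{TV}(\mathbb P_u,\mathbb P_{u'})\le C\|u-u'\|+o(1)$, uniformly in $u,u'$.

**(b)** Let $\phi$ be a label, $0<\kappa\le\kappa_0$, and $F=(\phi(x_j))_{j\le\lceil\kappa n\rceil}$. For every fixed $\Delta>0$,

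$$I(F;Y^0)\le I(F;Y^\Delta)+C\Delta m+o(m).$$

*Proof.* Represent every coordinate as in (3). Choose $\kappa_0$ and $a>1$ with $(1-\kappa_0)\beta\gamma_r'>a$ for all $r$. In round $r$, select the first $\lfloor am\rfloor$ indices $j>\lceil\kappa_0n\rceil$ with $\chi_{jr}=1$. These exist with probability tending to one.

Let $B_r$ be the matrix of their columns and $U^{(r)}$ the vector of their variables $U_{jr}$. Let $\mathcal G$ consist of the hashes, all $(D_j,\chi_j)$, and all unselected $U_{jr}$. Given $\mathcal G$, the exact table of round $r$ is a known vector plus $B_rU^{(r)}$.

*(a)* Changing $u'$ to $u$ has the same effect as shifting each $U^{(r)}$ by $w_r=(u_r-u_r')B_r^+c_{1r}$, provided $c_{1r}$ is in the range of $B_r$. Here $B_r^+$ is the pseudoinverse. Such a shift costs at most $\frac12\sqrt J\|w\|$ in total variation. The first claim of Lemma 4 gives (a).

*(b)* Let $R$ be the union over rounds of the sets from Lemma 4. If the selection fails in a round, include all its counters. Let $\Gamma$ be the set of coordinates hashed into $R$. Then

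$$H(R)=o(m),\qquad\mathbb E|\Gamma|=o(n).\tag{8}$$

The first bound holds because $\mathbb E|R|=o(m)$. For the second, note that a counter has mean load $n/k\asymp t$. By Chernoff's bound, the counters with load above $2n/k$ have expected total load $O(nte^{-ct})=o(n)$. The other counters of $R$ have total load at most $2n|R|/k=o_P(n)$. Since $|\Gamma|\le n$, (8) follows.

Let $Z'$ be $Z$ with its entries in $R$ set to zero, and let $Y'=Y^0+\sqrt\Delta Z'$. Then

$$I(F;Y^0)\le I(F;Y',R)+I(F;Z'\mid Y',R).\tag{9}$$

*The last term of (9).* Both $F$ and $R$ are functions of $\mathcal G$, which is independent of $Z$. So this term is at most $I(Z';Y'\mid\mathcal G)$. Given $\mathcal G$, $Y'$ is a function of

$$O=\big(U^{(r)}+\sqrt\Delta\,B_r^+Z_r'\big)_r .$$

Apply the Gaussian logarithmic Sobolev inequality to $z\mapsto p(o\mid z)$ and integrate over $o$. This gives

$$I(Z';O\mid\mathcal G)\le\tfrac12\mathbb E\|\nabla_z\ln p(O\mid Z')\|^2=\frac{\Delta J}2\,\mathbb E\sum_r\sum_{b\notin R}\|e_b\|_{B_r}^2\le C\Delta m ,$$

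where the inner sum is over the counters of round $r$.

*The first term of (9).* The tables $Y'$ are determined by $(Y^\Delta,R,x_\Gamma)$. If $\phi$ has $\ell$ values, the chain rule gives

$$\begin{aligned}I(F;Y',R)&\le I(F;Y^\Delta)+H(R)+I(F;x_\Gamma\mid Y^\Delta,R),\\ I(F;x_\Gamma\mid Y^\Delta,R)&\le\mathbb E|\Gamma|\ln\ell+I(x_\Gamma;x_{\Gamma^c}\mid R)+I(x_\Gamma;Y^\Delta\mid x_{\Gamma^c},R).\end{aligned}$$

Mutual information is at most the relative entropy to any product law. Since the $x_j$ are independent, $I(x_\Gamma;x_{\Gamma^c}\mid R)\le I(x;R)\le H(R)$.

The remaining term concerns a Gaussian channel $Ax_\Gamma+\sqrt\Delta Z$, where $A$ has unit columns. If $\Omega$ is the conditional covariance of $x_\Gamma$, its information is at most

$$\tfrac12\ln\det(\mathrm{Id}+\Omega A^\top A/\Delta)\le\tfrac12\ln\det(\mathrm{Id}+A^\top A)+\tfrac12\ln\det(\mathrm{Id}+\Omega/\Delta).$$

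In expectation this is at most $\frac12\mathbb E\sum_{j\in\Gamma}(T+\|x_j\|^2/\Delta)$, which is $o(n)$ by (8) and Cauchy–Schwarz. Substituting into (9) proves (b). ∎

### A.5 Completing the proof

*Decoupling in case (i).* For $\Delta>0$ this is Lemma 3. For exact tables, let $s$ be the unique minimizer and fix a label $\phi$. The function $\mathcal I_\phi(s')=I(\phi(X);\sqrt{s'}X+N)$ is continuous. Write $s(b,\Delta)$ for the minimizer at parameters $(b,\Delta)$, using only noise levels at which it is unique.

Let $n'=\lceil\kappa n\rceil$, with $F$ as in Lemma 5. Independence and exchangeability of the coordinates give

$$n'I(\phi(x_1);Y^0)\le I(F;Y^0),\qquad I(F;Y^\Delta)\le n'I(\phi(x_1);Y^\Delta\mid x_2,\dots,x_{n'}).$$

The last information is that of a noisy sketch with $n-n'+1$ coordinates. By Lemmas 3 and 5,

$$\limsup I(\phi(x_1);Y^0)\le\mathcal I_\phi\big(s((1-\kappa)\beta,\Delta)\big)+\frac{C\Delta}{\kappa\beta}.$$

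Let $\kappa\to0$ and $\Delta/\kappa\to0$. By A.1, the right side tends to $\mathcal I_\phi(s)$.

Let $\pi_0$ and $\pi_\Delta$ be the posteriors of $\phi(x_1)$ given $Y^0$ and $Y^\Delta$. Since $Y^\Delta$ is $Y^0$ plus independent noise,

$$\mathbb E\,\mathrm{KL}(\pi_0\|\pi_\Delta)=I(\phi(x_1);Y^0)-I(\phi(x_1);Y^\Delta).$$

Its limit superior is at most $\mathcal I_\phi(s)-\mathcal I_\phi(s(\beta,\Delta))$, which tends to $0$ with $\Delta$. Pinsker's inequality and Lemma 3 show that the exact tables decouple at $s$.

*Privacy in case (i).* Let $A,A'$ be small disjoint balls around distinct points $u,u'$ of the support. Let $\pi(A),\pi(A')$ be their posterior probabilities. The privacy profile between the hypotheses $x_1\in A$ and $x_1\in A'$ equals

$$\mathbb E\Big(\frac{\pi(A)}{P(A)}-e^\varepsilon\frac{\pi(A')}{P(A')}\Big)_+ .$$

By decoupling, this converges to the same quantity for the Gaussian channel. Now shrink the balls, using Lemma 5(a) for $\Delta=0$ and the bound $\mathrm{TV}(\mathbb P_u,\mathbb P_{u'})\le\|u-u'\|/\sqrt\Delta$ for $\Delta>0$. This gives $\delta_n\to\delta_{\rm G}$. The same bounds make the convergence uniform on bounded sets.

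*Accuracy in case (i).* Approximate $X_r$ within $\eta$ in $L^2$ by a real-valued label. The optimal root mean squared error changes by at most $\eta$ in both models. The posterior variance of a label is a bounded continuous function of its posterior. Decoupling therefore gives the limit $M_r(s)$.

*Case (ii).* Keep only round $r$, so that $T=1$. Choose $\ell$ atoms whose complement has probability $p$ with $\beta p<1$. Revealing which of these atoms occurred, if any, gives

$$\mathcal I(s)\le\ln(\ell+1)+\tfrac p2\ln(1+s\,\mathbb EX^2/p),$$

where the last term is zero if $p=0$. Hence $\mathcal H(\beta,\Delta)\to-\infty$ as $\Delta\downarrow0$. Since $\Psi(s)\ge-\frac12\ln s$, the minimizers tend to infinity.

An observer of the exact table can add noise of any level $\Delta>0$. Apply the noisy case along levels $\Delta\downarrow0$ at which the minimizer is unique. The profile $\delta_{\rm G}$ tends to $1$, and the error is at most $1/s\to0$. This proves (ii). ∎

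## B Proof for Theorem 2

*Case $a<1$.* Let $L=n/k$, so that $\ln L\sim\ln t$. Fix $\eta>0$ and a vector $w$ with at least $\eta n$ nonzero entries.

Suppose a counter receives $\nu$ of these entries. By the Erdős–Littlewood–Offord inequality, it vanishes with probability at most $(\nu+1)^{-1/2}$. The loads in one array are multinomial, hence negatively associated, and $\mathbb E(\nu+1)^{-1}\le1/(\eta L)$. So the whole sketch of $w$ vanishes with probability at most

$$(\eta L)^{-m/2}=t^{-(1+o(1))m/2}.$$

With probability tending to one, the input lies in a typical set of size $e^{(1+o(1))nH}=t^{(a+o(1))m/2}$. By a union bound, with probability tending to one, every typical vector with the observed table agrees with the input on all but $\eta n$ coordinates. Since $\eta$ is arbitrary, this proves recovery.

By exchangeability, the optimal error probability for $x_1$ tends to zero. Thus $\delta_n(\varepsilon;u,u')\to1$. By Fano's inequality, the table has entropy $(1-o(1))nH$.

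*Case $a>1$.* Let $H_j$ be the entropy of the table built from $j$ coordinates. The increment $H_j-H_{j-1}$ is the information that this table carries about one coordinate. By data processing, it is nonincreasing in $j$.

Each unscaled counter is an integer with variance $O(L)$, so $H_n\le(1+o(1))\frac m2\ln t$. For $n_0=\lfloor(1-\eta)n/a\rfloor$, the first case gives $H_{n_0}\ge(1-\eta-o(1))\frac m2\ln t$. Therefore

$$I(x_1;Y^0)\le\frac{H_n-H_{n_0}}{n-n_0}\le\frac{(\eta+o(1))H}{a-1}.$$

Let $\eta\to0$ and apply Pinsker's inequality. ∎

## C Proofs for the Corollaries

**Corollary 1.** The best linear estimator and the van Trees inequality give, respectively,

$$M_r(s)\le\frac1{s_r+\sigma_r^{-2}},\qquad M_r(s)\ge\frac1{s_r+J_r}.$$

Substitute these into $1/s_r=\beta M_r(s)$. For $T=1$, equality in the first bound means that the posterior mean is affine. By Tweedie's formula, the channel output is then Gaussian, and hence so is $X$. The converse is immediate. ∎

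**Corollary 2.** The case $a<1$ is Theorem 1(ii). Let $\chi$ indicate that $X\ne0$, and put $g_\gamma(s)=I(\chi;\sqrt sX+N)/\gamma$. Then

$$\Psi(s)=a\,g_\gamma(s)+\tfrac a2\ln(1+s)-\tfrac12\ln s .$$

The function $g_\gamma$ is nondecreasing. As $\gamma\to0$, it converges to

$$\mathrm{KL}(\mathcal N(0,1+s)\,\|\,\mathcal N(0,1))=\tfrac12(s-\ln(1+s)),$$

and monotonicity makes the convergence locally uniform. For $a\ge1$ we have $\Psi(s)\ge\max\{g_\gamma(s),-\frac12\ln s\}$. So the minimizers eventually lie in a fixed compact set, uniformly for $a\in(1,2]$. On that set $\Psi$ converges uniformly to $\frac12(as-\ln s)$, whose unique minimizer is $1/a$. ∎

**Corollary 3.** Let $\Omega$ be the covariance of $X$. Then $\mathcal I(s)=\frac12\ln\det(\mathrm{Id}+\Omega\operatorname{diag}s)$. The determinant is a multilinear polynomial in $s$ with all coefficients positive, so $\Psi$ is strictly convex in $\ln s$. Its minimizer is therefore unique and symmetric across rounds.

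The eigenvalues of $\Omega$ are $\omega^2$, with multiplicity $T-1$, and $\lambda=\omega^2+T\operatorname{Var}G_0$. Equation (1) becomes

$$\frac1\beta=\frac{T-1}T\cdot\frac{\omega^2}{\omega^2+v}+\frac1T\cdot\frac\lambda{\lambda+v}.$$

The last fraction lies between $\omega^2/(\omega^2+v)$ and $1$, which gives both bounds. ∎
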